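# One Step per Period: A Short Convergence Proof for Pack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pack lowers the cost of homomorphic encryption in federated learning by aggregating precisely only once every $K$ rounds. Zuo, Su, Li and Zhang model its training by a local SGD recursion without encryption errors. They show that this recursion converges at rate $O(1/\sqrt T)$ for smooth non-convex losses with bounded variances and bounded gradients. In this paper, we give a short, self-contained proof of their theorem for the same recursion and learning rate. We treat the whole period between two precise aggregations as one gradient step. Its noise is a sum of orthogonal terms, and its bias is controlled by one linear inequality. The proof needs no bound on the gradients, no drift recurrence, and no comparison of clients with a moving global model. Once $T$ exceeds an explicit threshold, it gives the original bound with absolute constants and without the term that contains $K$.

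## CCS CONCEPTS

• **Theory of computation → Nonconvex optimization**.

## KEYWORDS

Federated Learning, Local SGD, Convergence Analysis

## 1 INTRODUCTION

In federated learning [5], homomorphic encryption hides the clients' updates from the server, but it makes every message much larger. Pack, due to Zuo *et al.* [12], uses small, imprecise ciphertexts in most rounds and a precise aggregation every $K$ rounds. The clients' models can drift apart in between. The main theorem of [12] says that this drift does not change the rate of convergence.

With $M$ clients per round, $E$ local steps, learning rate $\eta=\sqrt{M/(ET)}$ and a sufficiently large number $T$ of rounds, the theorem states that

$$
\min_{0\le t<T}\mathbb E\|\nabla f(w_t)\|^2\le
O\Big(\frac{\Delta}{\sqrt{MET}}\Big)
+O\Big(\frac{L^2(2K^2+1)G^2M}{T}\Big)
+O\Big(\frac{\sqrt E L\sigma_l^2}{\sqrt{MT}}\Big)
+O\Big(\frac{\sqrt E L\sigma_g^2}{\sqrt{MT}}\Big). \tag{1}
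$$

Here $\Delta=f(w_0)-\mathbb Ef(w_T)$, with the expectation taken as in the proof in [12]. The constants $L,\sigma_l,\sigma_g,G$ bound the smoothness, the local variance, the global variance and the gradients.

The original proof works round by round and estimates eight intermediate quantities. Its drift term is proportional to $\eta^2E^2=ME/T$, so it reaches Eq. (1) with an extra factor $E$ in the second term.

Our contribution is a proof of Eq. (1), as printed, for the recursion analyzed in [12]. It consists of one decomposition and three short estimates, and it is given in full in Appendix A. It also shows that $G$ and the second term can be dropped when $T\ge64K^4L^2M^3E$. Three propositions, none of which the proof uses, cover smaller $T$ under the bounded gradient assumption, the order of this threshold for large $E$, and weight filtering without encryption errors.

## 2 PRELIMINARIES

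There are $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. The objective is $f=\frac1N\sum_i f_i$, and the initial model $w_0$ is fixed. In round $t$, the server draws a uniformly random set $S_t$ of $M$ clients. The process analyzed in [12, Appendix A] is

$$
g^i_{t,j}=\nabla f_i(w^i_{t,j};\xi^i_{t,j}),\qquad
w^i_{t,j+1}=w^i_{t,j}-\eta g^i_{t,j}\quad(0\le j<E), \tag{2}
$$

$$
w_{t+1}=w_t-\frac{\eta}{M}\sum_{i\in S_t}\sum_{j=0}^{E-1}g^i_{t,j},\qquad
w^i_{t,0}=\begin{cases}w_t&\text{if }K\mid t,\\ w^i_{t-1,E}&\text{otherwise.}\end{cases} \tag{3}
$$

The sets $S_t$ and the samples $\xi^i_{t,j}$ are mutually independent. A round with $K\mid t$ is *precise*. A *period* consists of a precise round and the rounds that follow it before the next precise round.

As in [12], Eq. (2) is defined for every client, selected or not. Hence $S_t$ is independent of the local iterates and gradients of round $t$. Our proof applies unchanged if unselected clients stay idle, that is, if $w^i_{t,0}=w^i_{t-1,0}$ whenever $K\nmid t$ and $i\notin S_{t-1}$. One display in [12] averages the server update over all $N$ clients instead of $S_t$. The proof covers that reading too, since it only reduces the noise.

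Eqs. (2)–(3) idealize the implemented system: they contain no encryption error, and the server accumulates updates instead of averaging uploaded weights. Both the proof in [12] and ours concern this idealization.

## 3 ONE STEP PER PERIOD: DESIGN OF THE PROOF

The original proof compares each client with the current server model $w_t$. Both points move, so both trajectories must be unrolled. The resulting distance is then used twice, in the linear and in the quadratic term of the smoothness inequality.

We compare everything with the model $w_s$ at the start of the period. Each stochastic gradient in the period equals $\nabla f(w_s)$, plus noise, plus a bias caused by the client having left $w_s$. Averaging these gradients turns the period into one step of biased SGD.

The bias then bounds itself. It is at most $L$ times the distance that the client has travelled, and this distance is a sum of steps made of the same gradient, noise and bias. In root-mean-square norm, the largest bias $B$ therefore satisfies

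$$
B\le L\eta KE\cdot(\text{gradient}+B+\text{noise}).
$$

For a small learning rate, we solve this inequality for $B$. This step replaces both the drift analysis and the bounded gradient assumption.

## 4 THEORETICAL ANALYSIS

### 4.1 Convergence

We use the assumptions of [12]. Each is required for all clients $i$ and all $x,y\in\mathbb R^d$.

**Assumption 1 (Smoothness).** $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.

**Assumption 2 (Local variance).** $\mathbb E\nabla f_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_l^2$.

**Assumption 3 (Global variance).** $\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

**Assumption 4 (Bounded gradients).** $\mathbb E\|\nabla f_i(x;\xi)\|^2\le G^2$.

Only the first three are needed for the main result.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $K\ge1$, $\eta=\sqrt{M/(ET)}$ and $T\ge64K^4L^2M^3E$. Then the process (2)–(3) satisfies*

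$$
\min_{0\le s<T,\;K\mid s}\mathbb E\|\nabla f(w_s)\|^2\le
\frac{4\Delta}{\sqrt{MET}}+\frac{12\sqrt E\,L(\sigma_l^2+\sigma_g^2)}{\sqrt{MT}}. \tag{4}
$$

Appendix A contains the proof. The minimum over all rounds is at most the minimum over precise rounds, and the second term of Eq. (1) is nonnegative. Thus Theorem 1 implies the theorem of [12], with constants that depend on no parameter.

### 4.2 Number of Rounds

The theorem of [12] leaves its threshold on $T$ unspecified. Its proof assumes $T\ge144L^2ME$ and obtains the bound with the extra factor $E$. Our estimates recover that bound as well, up to absolute constants, with no threshold at all.

**Proposition 2.** *Suppose that Assumptions 1–4 hold and $\eta=\sqrt{M/(ET)}$. For every $T\ge1$, the left side of Eq. (4) is at most*

$$
\frac{2\Delta}{\sqrt{MET}}+\frac{12K^2L^2G^2ME}{T}+\frac{2\sqrt E\,L(\sigma_l^2/E+\sigma_g^2)}{\sqrt{MT}}.
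$$

For Eq. (1) as printed, with absolute constants, the order of our threshold cannot be lowered in general.

**Proposition 3.** *Let $C\ge1$, $K\ge2$ and $E\ge10^4C$, and let $M=N$ be even. Let $T$ be a multiple of $K$ with*

$$
4K^2ME\le T\le K^4M^3E/(10^6C^2).
$$

*There are losses satisfying Assumptions 1–4 with $L=1$, $G=2$, $\sigma_l=0$, $\sigma_g=3/2$, and an initial model, for which the process (2)–(3) with $\eta=\sqrt{M/(ET)}$ violates Eq. (1) with constant $C$ in each term.*

### 4.3 Generality

The weight filter of Pack lets a client accept some coordinates of the aggregate between precise rounds. The analysis in [12] leaves this out. Our argument allows it when the accepted values are exact.

**Proposition 4.** *Modify Eq. (3) so that, for $K\nmid t$, each coordinate of $w^i_{t,0}$ is copied from $w^i_{t-1,E}$, $w^i_{t-1,0}$ or $w_t$, by any rule that depends only on earlier rounds. Under Assumptions 1–3 and with $\eta=\sqrt{M/(ET)}$, Eq. (4) holds for $T\ge1024K^4L^2M^3E$.*

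Propositions 2–4 are proved in Appendix B.

## 5 COMPARISON OF PROOFS

We know of no other proof of Eq. (1) for the process (2)–(3). Table 1 therefore lists the original proof together with the closest proofs for related processes.

**Table 1: What each proof covers and how it controls client drift.**

| Proof | Client sampling | Clients synchronize | Needs $G$ | Control of drift |
|---|---|---|---|---|
| Zuo *et al.* [12] | Yes | Every $K$ rounds | Yes | Client and server trajectories unrolled, and the bound used twice |
| Yu *et al.* [11] | No | Periodically | Yes | A lemma on the distance to a moving virtual average |
| Wang and Ji [9] | Yes | Every round | No | Two nested recurrences |
| Wang *et al.* [10] | Yes | Every round | No | One of eight preliminary lemmas |
| Appendix A | Yes | Every $K$ rounds | No | One linear inequality |

The shortest of the earlier proofs is that of Yu *et al.* It treats the case $M=N$, where its drift term is $4K^2L^2G^2ME/T$. To reach Eq. (1) from it, one must add an analysis of client sampling and then remove the factor $E$. Our proof does both while omitting its virtual average and its bounded gradient assumption. The analyses in [9] and [10] are longer partly because they allow more general participation and noise, respectively.

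## 6 RELATED WORK

The individual tools that we use are known. Bertsekas and Tsitsiklis [2] view a cycle of the incremental gradient method as one gradient step, with an error bounded by the step size times an affine function of the gradient norm. Our bias estimate has the same form. In federated learning, Karimireddy *et al.* [4] and Jhunjhunwala *et al.* [3] apply smoothness once per round and avoid bounded gradients. Wang and Ji [9] apply it once per interval of several rounds, which is the closest precedent for our use of periods.

The split of a step into gradient, bias and noise, and the resulting descent inequality, follow Ajalloeian and Stich [1]. Absorbing a drift term into its own bound is familiar from random reshuffling, where Mishchenko *et al.* [6] do so for a sum of squared distances. Tovmasyan *et al.* [7] use the triangle inequality in root-mean-square norm to control the iterates of SCAFFOLD. The negative correlation of sampling without replacement is classical.

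Tyurin and Sivtsov [8] give a compact analysis of many local methods, for workers that sample gradients of a common objective. For heterogeneous clients, local steps are known to shift the fixed point of FedAvg [4], and the example behind Proposition 3 uses this effect.

## 7 CONCLUDING REMARKS

For the recursion that models Pack, a period is one step of biased SGD whose bias bounds itself. This gives the convergence theorem of [12] from smoothness and the two variance bounds alone. A guarantee for the implemented system would also need a model of its encryption errors, which neither [12] nor this paper analyzes.

## APPENDIX

### A Convergence Proof

**Notations.** For a random vector $X$, let $|X|=(\mathbb E\|X\|^2)^{1/2}$. This is a norm. All expectations below are finite, because the gradients grow at most linearly and the noise has bounded variance. Put $\gamma=\eta E=\sqrt{ME/T}$ and $\sigma=\sigma_l+\sigma_g$. The hypothesis on $T$ says that $8K^2ML\gamma\le1$.

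Fix a period with first round $s$ and length $k=\min(K,T-s)$. Put $v=\nabla f(w_s)$ and $h=k\gamma$, so that $Lh\le1/2$. Split each gradient of the period as

$$
g^i_{t,j}=v
+\underbrace{\nabla f_i(w^i_{t,j})-\nabla f_i(w_s)}_{b^i_{t,j}}
+\underbrace{\nabla f_i(w_s)-v}_{\delta^i}
+\underbrace{g^i_{t,j}-\nabla f_i(w^i_{t,j})}_{\epsilon^i_{t,j}}. \tag{5}
$$

Let the bias $b$ and the noise $z$ be the averages of $b^i_{t,j}$ and of $\delta^i+\epsilon^i_{t,j}$ over the $kME$ triples $(t,i,j)$ of the period with $i\in S_t$. By Eq. (3),

$$
w_{s+k}=w_s-h(v+b+z).
$$

**Descent.** Smoothness, the inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and $Lh\le1/2$ give

$$
\begin{aligned}
f(w_{s+k})-f(w_s)
&\le-h\langle v,v+b+z\rangle+\tfrac h2\|v+b\|^2+Lh^2\|z\|^2\\
&=\tfrac h2\big(\|b\|^2-\|v\|^2\big)-h\langle v,z\rangle+Lh^2\|z\|^2.
\end{aligned} \tag{6}
$$

**Noise.** Let $d_t=\sum_{i\in S_t}\delta^i$. Since $\sum_{i=1}^N\delta^i=0$, we have $\sum_{i\ne i'}\langle\delta^i,\delta^{i'}\rangle=-\sum_i\|\delta^i\|^2\le0$. Given $w_s$, all pairs of clients are equally likely to lie in $S_t$. So the cross terms of $|d_t|^2$ contribute at most zero, and $|d_t|^2\le M\sigma_g^2$.

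In each round, reveal $S_t$ first and then the samples one at a time, in order of increasing $j$. Each $d_t$ and each $\mathbf 1_{i\in S_t}\epsilon^i_{t,j}$ has mean zero given everything revealed before it. These terms are therefore orthogonal to one another and to $v$, and

$$
\mathbb E\langle v,z\rangle=0,\qquad
|z|^2\le\frac{\sigma_g^2}{kM}+\frac{\sigma_l^2}{kME}\le\frac{\sigma^2}{kM}. \tag{7}
$$

**Bias.** Let $B$ be the largest $|b^i_{t,j}|$ in the period, over all $N$ clients. Since $S_t$ is independent of $b^i_{t,j}$, convexity of $\|\cdot\|^2$ gives $|b|\le B$. Client $i$ reaches $w^i_{t,j}$ from $w_s$ by some of its $kE$ steps in the period. By smoothness, the triangle inequality and Eq. (5),

$$
B\le Lh\max_{t,i,j}|g^i_{t,j}|\le Lh\,(|v|+B+\sigma). \tag{8}
$$

Thus $B\le2Lh(|v|+\sigma)$. As $8L^2h^2\le8K^2L^2\gamma^2\le L\gamma/M\le1/2$,

$$
|b|^2\le8L^2h^2\big(|v|^2+\sigma^2\big)\le\frac{|v|^2}{2}+\frac{L\gamma\sigma^2}{M}. \tag{9}
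$$

**Summation.** Take expectations in Eq. (6) and insert Eqs. (7) and (9). Since $h/k=\gamma$,

$$
\frac h4\,\mathbb E\|\nabla f(w_s)\|^2\le\mathbb E\big[f(w_s)-f(w_{s+k})\big]+\frac{3h}{2}\cdot\frac{L\gamma\sigma^2}{M}.
$$

Sum over the periods. The values of $h$ add up to $\gamma T$, so

$$
\min_{0\le s<T,\;K\mid s}\mathbb E\|\nabla f(w_s)\|^2\le\frac{4\Delta}{\gamma T}+\frac{6L\gamma\sigma^2}{M}.
$$

Substituting $\gamma=\sqrt{ME/T}$ and using $\sigma^2\le2(\sigma_l^2+\sigma_g^2)$ proves Theorem 1. ∎

### B Proofs of the Propositions

**Proof of Proposition 2.** Let $\mu$ be the left side of Eq. (4). Suppose first that $KL\gamma\le1/2$. Then Eqs. (6)–(8) hold, and the first inequality of Eq. (8) gives $|b|\le KL\gamma G$. Summing the expectation of Eq. (6) over the periods yields

$$
\mu\le\frac{2\Delta}{\gamma T}+K^2L^2\gamma^2G^2+\frac{2L\gamma(\sigma_l^2/E+\sigma_g^2)}{M}.
$$

Now suppose that $KL\gamma>1/2$. Assumptions 2 and 4 give $\|\nabla f\|\le G$ everywhere and $\mathbb E\|w_T-w_0\|\le\gamma TG$. Hence $\mu\le G^2$ and $-\Delta\le\gamma TG^2$, so

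$$
\mu-\frac{2\Delta}{\gamma T}\le3G^2\le12K^2L^2\gamma^2G^2.
$$

In both cases, substituting $\gamma=\sqrt{ME/T}$ gives the claim. ∎

**Proof of Proposition 3.** Take $d=1$, exact gradients, and $\phi(x)=\max(-1,\min(x,1))$. Let $f_i'=1+\phi$ for half of the clients and $f_i'=-1$ for the others. Then $f'=\phi/2$, and Assumptions 1–4 hold with the stated constants.

Put $n=KE$, $h=n\eta$ and $q_m=1-(1-\eta)^m$. The bounds on $T$ say that $h\le1/2$ and $KMh\ge10^3C$. By the Bonferroni inequalities and $n\ge3$,

$$
h-\frac{h^2}2\le q_n\le h-\binom n2\eta^2+\binom n3\eta^3\le h-\frac{h^2}3+\frac{h^3}6\le h-\frac{h^2}4.
$$

Choose $w_0=h/q_n-1$, so that $h/4\le w_0\le h$.

After $m\le n$ local steps, the clients of the first kind are at $w_0-q_m(1+w_0)\in[-1,1]$, and the others are at $w_0+m\eta$. Their mean is

$$
x_m=w_0+\tfrac12\big(m\eta-q_m(1+w_0)\big).
$$

Since $M=N$, we have $w_t=x_{tE}$ for $t\le K$. The choice of $w_0$ gives $x_n=w_0$, so the process is periodic and $\Delta=0$. Also, $q_m\le m\eta$ gives $x_m\ge w_0(1-m\eta/2)\ge h/8$. The left side of Eq. (1) is therefore at least $h^2/256$. Its right side is at most

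$$
Ch^2\Big(\frac{12}{E}+\frac{9}{4KMh}\Big)\le0.00345\,h^2<\frac{h^2}{256}. \qquad ∎
$$

**Proof of Proposition 4.** Only the bias estimate changes. Write $\operatorname{abs}(x)$ for the vector of absolute values of the coordinates of $x$. Each coordinate of $w^i_{t,j}$ arises from that of $w_s$ by some server steps followed by some steps of client $i$, each used at most once. Hence, coordinate by coordinate,

$$
\operatorname{abs}(w^i_{t,j}-w_s)\le\sum_{r=s}^{s+k-1}\Big(\operatorname{abs}(w_{r+1}-w_r)+\eta\sum_{l=0}^{E-1}\operatorname{abs}(g^i_{r,l})\Big).
$$

The argument for $|b|\le B$ also gives $|w_{r+1}-w_r|\le\gamma\max|g^i_{t,j}|$. So Eq. (8) holds with $2Lh$ in place of $Lh$. The hypothesis on $T$ now says that $32K^2ML\gamma\le1$, which gives $B\le4Lh(|v|+\sigma)$ and $32L^2h^2\le L\gamma/M\le1/2$. The final bound of Eq. (9) follows, and the summation is unchanged. ∎
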